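# Odd-Even Reduction for Many Positive Masses without Doubling the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Odd-even reduction of a two-cyclic system $(mI-D)x=b$ makes the right-hand side depend on the mass $m$. Shifted Krylov solvers are therefore usually run twice. We show that for positive masses one run is enough. For $s$ masses, $s$ multiplications with the off-diagonal blocks of $D$ produce a common right-hand side, whose norm is at most $2\|b\|$ if $\|D\|$ does not exceed the smallest mass. Restarted shifted GMRES then converges whenever the matrix for the smallest mass is positive real. We also determine the optimal worst-case cost, asymptotically as the tolerance $\varepsilon$ tends to zero, for deterministic methods that work in exact arithmetic and do not use $D^H$. Here the field of values of $D$ lies in a given compact convex set symmetric about both axes, and the masses fill a compact interval to the right of this set. The cost is $1+\omega_*$ times that of the smallest mass alone, where $\omega_*$ is a harmonic measure. The surplus is asymptotically less than $\pi^{-1}\log(1/\varepsilon)$ block multiplications, and the constant $\pi^{-1}$ is sharp.

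**Key words.** shifted systems, odd-even reduction, GMRES, Faber polynomials, harmonic measure, QCD

**AMS subject classifications.** 65F10, 65Y20, 30C85, 81T25

## 1. Introduction.

Let the complex square matrix $D$ and the vector $b$ be partitioned as

$$D=\begin{bmatrix}0&D_{eo}\\ D_{oe}&0\end{bmatrix},\qquad b=\begin{pmatrix}b_e\\ b_o\end{pmatrix}.$$

We want to solve

$$(mI-D)x=b \tag{1}$$

for several values of $m$, which we call *masses*, as in lattice quantum chromodynamics (QCD). Work is measured in *block multiplications*, that is, products of $D_{eo}$ or $D_{oe}$ with a vector. Norms are Euclidean, and $F(D)$ is the field of values of $D$.

There are two classical ways to save work. The first is to eliminate $x_e$, which gives the *reduced system*

$$(m^2I-M)x_o=mb_o+D_{oe}b_e,\qquad M=D_{oe}D_{eo}. \tag{2}$$

A product with $M$ costs as much as one with $D$ but advances by two powers of $D$. The second is to use a shifted Krylov method [6, 7, 10], which treats all masses with the matrix–vector products of the smallest one.

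The two devices conflict, because shifted methods need collinear right-hand sides and those in (2) are in general not collinear. Frommer and Glässner [7, section 4] therefore solve with $b_o$ and with $D_{oe}b_e$ separately, which doubles the cost. The same factor two appears in [4, 8, 9, 10], and in [1] odd-even preconditioning is listed among the advantages of single-mass solvers. We ask whether this factor is necessary and, if it is not, what the true factor is.

The closest earlier work we know is that of Osborn [13]. He makes the right-hand sides of $s$ shifted systems equal by Lagrange interpolation, and credits the case $s=2$ to Clark. He does not apply this to the mass dependence in (2), but one can do so, and for a few masses this already avoids the second run. The resulting right-hand side can, however, be exponentially large in $s$ even when $\|D\|$ is below all masses (see section 2). Large initial residuals are also the cause of the breakdowns reported in [13].

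Our approach uses polynomials that vanish at the *negatives* of the masses. Section 2 derives from this a variant of restarted shifted GMRES that needs one run. Section 3 proves its convergence in the positive real case. It also gives a nonadaptive variant, based on an enclosure of $F(D)$, whose error bound does not deteriorate when $\|D\|$ is large compared with the masses.

Section 4 contains the main result. Suppose that $F(D)$ lies in a compact convex set $E$ symmetric about both axes, and that the masses fill an interval $[m_1,\bar m]$ to the right of $E$. Let $g$ be the value at $m_1$ of the Green function of $E$. As $\varepsilon\to0$, the best deterministic method that does not use $D^H$ needs, in the worst case, asymptotically

$$(1+\omega_*)\,\frac{\log(1/\varepsilon)}{g}$$

block multiplications to reach the relative residual $\varepsilon$. The number $\omega_*$ is the harmonic measure of the interval in the exterior of $E$, seen from $-m_1$, and $0<\omega_*<g/\pi$. For the single mass $m_1$ the factor $1+\omega_*$ is replaced by $1$. Thus the true factor tends to one for light masses, where the problem is expensive. Section 5 discusses the use of these results in QCD. We assume exact arithmetic throughout.

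## 2. Odd-even shifted GMRES.

Put $\Gamma=\operatorname{diag}(-I,I)$, so that $\Gamma D=-D\Gamma$, and let

$$P_j=\tfrac12\left(I+(-1)^j\Gamma\right).$$

Thus $P_j$ keeps the $o$-block of a vector for even $j$ and the $e$-block for odd $j$. Vectors in the range of $P_0$ or $P_1$ will be called *pure*. Multiplying a pure vector by $D$ takes one block multiplication.

Given a polynomial $\phi(t)=\sum_{j=0}^n\phi_jt^j$, we run Horner's scheme with alternating halves of $b$:

$$h^n=\phi_nP_nb,\qquad h^j=Dh^{j+1}+\phi_jP_jb,\quad j=n-1,\dots,0. \tag{3}$$

LEMMA 2.1. *The recurrence* (3) *takes $n$ block multiplications. For every $m\in\mathbf C$, the vector $y(m)=2\sum_{j=1}^nm^{j-1}h^j$ satisfies*

$$(mI-D)\,y(m)=\phi(m)\,b+\phi(-m)\,\Gamma b-2h^0, \tag{4}$$

*and $h^0=P_0\,\phi(D)b$.*

*Proof.* By induction, $h^j$ lies in the range of $P_j$, which gives the count. Since $D^jP_j=P_0D^j$, we have $h^0=\sum_j\phi_jD^jP_jb=P_0\phi(D)b$. Substituting $Dh^j=h^{j-1}-\phi_{j-1}P_{j-1}b$ makes the sum telescope:

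$$(mI-D)\sum_{j=1}^nm^{j-1}h^j=-h^0+\sum_{j=0}^n\phi_jm^jP_jb .$$

The last sum equals $\frac12(\phi(m)b+\phi(-m)\Gamma b)$. □

If $\phi(-m)=0$ and $\phi(m)\ne0$, the residual of $y(m)/\phi(m)$ is a multiple of the pure vector $h^0$, which does not depend on $m$. For masses $0<m_1<\dots<m_s$ we therefore choose

$$\phi(t)=\prod_{i=1}^s(t+m_i),\qquad c=\frac{2\,[\phi(D)b]_o}{\phi(m_1)},\qquad \beta_i=\frac{\phi(m_1)}{\phi(m_i)}\in(0,1]. \tag{5}$$

LEMMA 2.2. *With the choice* (5) *and arbitrary vectors $z_i$, let*

$$x_i=\frac{y(m_i)}{\phi(m_i)}+\beta_i\begin{pmatrix}D_{eo}z_i\\ m_iz_i\end{pmatrix}. \tag{6}$$

*Then*

$$b-(m_iI-D)x_i=\beta_i\begin{pmatrix}0\\ c-(m_i^2I-M)z_i\end{pmatrix}. \tag{7}$$

*Moreover,*

$$\|c\|\le2\gamma\|b\|,\qquad\text{where}\quad\gamma=\prod_{i=1}^s\frac{m_i+\|D\|}{m_i+m_1}. \tag{8}$$

*In particular, $\|c\|\le2\|b\|$ for every $s$ if $\|D\|\le m_1$.*

*Proof.* By (4), the residual of the first term in (6) is $2h^0/\phi(m_i)$. Its $e$-block is zero and its $o$-block is $\beta_ic$. Together with

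$$(mI-D)\begin{pmatrix}D_{eo}z\\ mz\end{pmatrix}=\begin{pmatrix}0\\ (m^2I-M)z\end{pmatrix}, \tag{9}$$

this gives (7). The bound (8) follows from $\|\phi(D)\|\le\prod_i(m_i+\|D\|)$. □

For $s=1$ this is the usual reduction (2), up to scaling. For general $s$ we are left with shifted systems that share the right-hand side $c$.

**Algorithm 2.1.** *Odd-even shifted GMRES* $(m_1,\dots,m_s,b,k)$.

```
{ input:  masses 0 < m_1 < ... < m_s, right-hand side b, restart value k
  output: approximate solutions x_1, ..., x_s of (1) }
compute the coefficients φ_j of φ(t) = (t + m_1) ··· (t + m_s)
h = P_s b,  y_i = 0 for i = 1, ..., s
for j = s-1, ..., 0
    y_i = m_i y_i + 2h for i = 1, ..., s
    h = D h + φ_j P_j b
c = 2 h_o / φ(m_1)
apply restarted shifted GMRES(k) of [7] to (m_i² I - M) z_i = c,
    with zero initial guesses and seed system i = 1
form x_i from (6), with y(m_i) = y_i
```

Residuals at restarts can be obtained from the Arnoldi relation. Then $j$ cycles of Algorithm 2.1 take $2jk+2s$ block multiplications in all, against $4jk+s+1$ for two runs of the same length. Any other shifted solver can be used in place of GMRES.

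For comparison, the construction of [13] applied to (2) gives the common right-hand side $q(M)b_o+D_{oe}b_e$, where $q$ has degree less than $s$ and interpolates $\sqrt t$ at the points $m_i^2$. Let all masses tend to $1$, and let $M$ have an eigenvalue $-\theta$ with $0<\theta<1$, which is compatible with $\|D\|<1$. Then

$$q(-\theta)\to1-\sum_{j=1}^{s-1}\left|\binom{1/2}{j}\right|(1+\theta)^j .$$

This grows exponentially with $s$, whereas (8) gives $\|c\|\le2\|b\|$.

## 3. Convergence.

A matrix $A$ is *positive real* if $\operatorname{Re}\langle Ax,x\rangle>0$ for all $x\ne0$. For such a matrix, the worst-case factor $\rho_k(A)$ by which one cycle of GMRES($k$) reduces the residual norm is less than one [5]. By [7, Theorem 3.3], if the seed matrix is positive real, the shifts are positive, and the initial residuals are equal, then the restarted shifted GMRES iterates exist, and after each cycle no residual is larger than that of the seed system.

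THEOREM 3.1. *Let $0<m_1<\dots<m_s$, and let $A=m_1^2I-M$ be positive real, which is the case if $m_1I-D$ is positive real. Then Algorithm* 2.1 *is well defined for every $k$, and after $j$ cycles*

$$\|b-(m_iI-D)x_i\|\le2\gamma\,\rho_k(A)^j\,\|b\|,\qquad i=1,\dots,s.$$

*Proof.* Let $v$ have the blocks $D_{eo}z$ and $m_1z$. By (9), $\langle(m_1I-D)v,v\rangle=m_1\langle Az,z\rangle$, so $A$ inherits positive realness from $m_1I-D$. The shifts $m_i^2-m_1^2$ are positive for $i>1$. Hence all iterates exist, and all reduced residuals have norm at most $\rho_k(A)^j\|c\|$. Now use (7) and (8). □

The factor $\rho_k(A)$ is the one that governs (2) for the single mass $m_1$. The constant $\gamma$, however, is large when $\|D\|\gg m_1$. We remove it by choosing $\phi$ differently.

From now on, $E\subset\mathbf C$ is a compact convex set with more than one point, symmetric about both coordinate axes, and

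$$F(D)\subseteq E,\qquad m_1>m_E:=\max\{\operatorname{Re}t: t\in E\}. \tag{10}$$

Since $F(D)=F(\Gamma D\Gamma)=-F(D)$, such a set exists exactly when $m_1I-D$ is positive real; one may take a rectangle.

Let $\Phi$ map the exterior of $E$ conformally onto $|w|>1$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. By symmetry, $\Phi$ is odd and maps $(m_E,\infty)$ increasingly onto $(1,\infty)$. We write

$$w_1=\Phi(m_1),\qquad g=\log w_1 .$$

The Faber polynomial $\Phi_j$ is the polynomial part of $\Phi^j$ at infinity. For convex $E\supseteq F(D)$ and all $j\ge0$,

$$|\Phi_j(t)-\Phi(t)^j|\le1\quad(t\notin E),\qquad\|\Phi_j(D)\|\le2. \tag{11}$$

The first inequality is due to Kövari and Pommerenke [11], and the second to Beckermann [2].

LEMMA 3.2. *Let $f(w)=\sum_{j=-\infty}^na_jw^j$ converge for $|w|>1$, and put*

$$C_f=\sum_{j=0}^n|a_j|+\sum_{j<0}|a_j|w_1^{\,j}.$$

*Run* (3) *with $\phi=\sum_{j=0}^na_j\Phi_j$. If $m\ge m_1$, $w=\Phi(m)$, and $f(w)\ne0$, then $x(m)=y(m)/f(w)$ satisfies*

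$$\|b-(mI-D)x(m)\|\le\frac{6C_f+|f(-w)|}{|f(w)|}\,\|b\|.$$

*Proof.* By (4), the residual multiplied by $f(w)$ equals

$$(f(w)-\phi(m))\,b-\phi(-m)\,\Gamma b+2P_0\phi(D)b .$$

From (11) we get $|\phi(\pm m)-f(\pm w)|\le C_f$ and $\|\phi(D)\|\le2C_f$. □

THEOREM 3.3. *Assume* (10) *and let $0<\varepsilon<1$. Given $E$, relative residuals of at most $\varepsilon$ in* (1) *can be obtained*

(i) *for any $s$ masses $m_i\ge m_1$, with $\lceil\log(6/\varepsilon)/g\rceil+s$ block multiplications;*

(ii) *for all masses $m\ge m_1$ at once, with $\lceil\log(12/\varepsilon)/g\rceil+3\lceil\log_2(2/\varepsilon)\rceil$ block multiplications.*

*Proof.* (i) Put $w_i=\Phi(m_i)$ and $l=\lceil\log(6/\varepsilon)/g\rceil$, and apply Lemma 3.2 to

$$f(w)=w^l\prod_{i=1}^s\frac{w+w_i}{1+w_i}.$$

The coefficients are nonnegative, so $C_f=f(1)=1$. Furthermore, $f(-w_i)=0$ and $f(w_i)\ge w_1^l\ge6/\varepsilon$.

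(ii) Put $l=\lceil\log(12/\varepsilon)/g\rceil$ and $d=\lceil\log_2(2/\varepsilon)\rceil$, and take $f(w)=w^l\big((w+1)/2\big)^d$. Again $C_f=1$. For $w_1\le w=\Phi(m)\le3$, Lemma 3.2 bounds the relative residual by

$$6w^{-l}+\Big(\frac{w-1}{w+1}\Big)^d\le\frac\varepsilon2+2^{-d}\le\varepsilon .$$

For $w>3$ we use the vector in $\operatorname{span}\{b,\dots,D^{d-1}b\}$ whose residual is $\Phi_d(D)b/\Phi_d(m)$. By (11), its relative residual is at most $2/(3^d-1)\le2^{1-d}\le\varepsilon$. The two parts together take at most $(l+d)+2d$ block multiplications. □

## 4. The optimal cost.

We now admit arbitrary deterministic methods. A method is given $E$, a set $T$ of real masses outside $E$, a tolerance $\varepsilon$, and $b$. It learns about $D$ only through block multiplications with vectors of its choice, which may depend on all earlier results. Other computations are free. It must then return vectors $x(m)$ with

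$$\|b-(mI-D)x(m)\|\le\varepsilon\|b\|\qquad\text{for all }m\in T .$$

Let $N(T,\varepsilon)$ be the least number of block multiplications with which this can be guaranteed for all $b$ and all two-cyclic $D$, of any size, with $F(D)\subseteq E$.

We begin with the tool for lower bounds. Its proof combines the standard adversary argument for linear systems (see [12]) with the observation that a block multiplication raises the degree of certain $2\times2$ determinants by at most one.

LEMMA 4.1. *Let $m_1\in T$, $n=N(T,\varepsilon)$, and $\delta=2(n+2)\varepsilon$. There is a polynomial $p$ of degree at most $n+1$ such that*

$$p(m_1)=1,\qquad|p|\le\delta\ \text{ on }E,\qquad|p(-m)|\le\delta^2|\Phi(m)|^{n+2}\ \text{ for all }m\in T.$$

*Proof.* *The model.* Take $n+2$ Fekete points of $E$, that is, points maximizing the modulus of the Vandermonde determinant. Their Lagrange basis polynomials are bounded by $1$ on $E$. Let $Z\subset E$ consist of these points and their negatives. Let $\mathcal H$ be the space of functions $v=(v_1,v_2):Z\to\mathbf C^2$, with

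$$\|v\|_{\mathcal H}^2=|Z|^{-1}\sum_{t\in Z}\|v(t)\|^2 .$$

Pairs of polynomials of degree at most $n+1$ embed in $\mathcal H$, and by Lagrange interpolation they satisfy

$$\max_{t\in E}\|v(t)\|\le2(n+2)\|v\|_{\mathcal H}. \tag{12}$$

Let $D_0$ be multiplication by $t$, and put $(\Gamma_0v)(t)=(v_2(-t),v_1(-t))$. Then $D_0$ is normal with spectrum in $E$, and $\Gamma_0$ is a unitary involution that anticommutes with $D_0$. The constant function $b_0=(1,0)$ has norm one.

Let both blocks have size $\dim\mathcal H+n+1$. For every isometry $Q$ from $\mathcal H$ into this space with $Q\Gamma_0=\Gamma Q$, the matrix $D=QD_0Q^H$ is two-cyclic. Its field of values lies in the convex hull of $Z\cup\{0\}$, and hence in $E$.

*The adversary.* We define $Q$ step by step while an optimal method runs. Fix $Q$ on the space $V_0$ of constant pairs, and give the method $b=Qb_0$. Suppose that $Q$ is defined on a $\Gamma_0$-invariant space $V_{j-1}$ of polynomial pairs, and that the method asks for $Dq^j$, where $q^j$ is pure.

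Let $v^j\in V_{j-1}$ be such that $Qv^j$ is the orthogonal projection of $q^j$ onto $QV_{j-1}$. Then $\Gamma_0v^j=\pm v^j$, so

$$V_j=V_{j-1}+\mathbf C\,tv^j$$

is again $\Gamma_0$-invariant. If $V_j\ne V_{j-1}$, the orthogonal complement of $V_{j-1}$ in $V_j$ is spanned by a unit eigenvector of $\Gamma_0$. We map it to a unit eigenvector of $\Gamma$ for the same eigenvalue, orthogonal to $QV_{j-1}$ and to $q^1,\dots,q^j$. We then answer with $Q(tv^j)$.

After $n$ steps (padded with zero queries if necessary) the method returns the vectors $x(m)$. Fix $m\in T$, and complete $Q$ so that the image of $V_n^\perp$ is orthogonal to $QV_n$, to all queries, and to both blocks of $x(m)$. The block size leaves enough room for these choices. Then $Q^Hq^j=v^j$ for all $j$, so all answers agree with $D=QD_0Q^H$. Also, $\xi_m=Q^Hx(m)$ lies in $V_n$. Applying $Q^H$ to the residual of $x(m)$ shows that

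$$r_m(t)=b_0-(m-t)\,\xi_m(t)\qquad\text{satisfies}\qquad\|r_m\|_{\mathcal H}\le\varepsilon .$$

The completion of $Q$ depends on $m$, but $V_n$ and the run of the method do not. By (12), we therefore have $\|r_m(t)\|\le\delta$ on $E$ for every $m\in T$.

*The degree count.* For $v,v'\in V_j$, the polynomial $\det(v,v')=v_1v_2'-v_2v_1'$ has degree at most $j$. This is clear for $j=0$. The induction step follows from the identity

$$\det(v+\alpha tv^j,\,v'+\alpha'tv^j)=\det(v,v')+t\,\big(\alpha\det(v^j,v')+\alpha'\det(v,v^j)\big),$$

applied to $v,v'\in V_{j-1}$.

Both $r_{m_1}$ and $\Gamma_0r_m$ lie in $V_n+tV_n$. Hence $\Delta_m=\det(r_{m_1},\Gamma_0r_m)$ has degree at most $n+2$, and $|\Delta_m|\le\delta^2$ on $E$. The maximum principle for $\Delta_m/\Phi^{n+2}$ gives

$$|\Delta_m(-m)|\le\delta^2|\Phi(m)|^{n+2}.$$

Let $p$ be the first component of $r_{m_1}$. Since $r_m(m)=(1,0)$ for every $m\in T$, we have $p(m_1)=1$ and $(\Gamma_0r_m)(-m)=(0,1)$. Thus $\Delta_m(-m)=p(-m)$. □

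Now consider an interval $[m_1,\bar m]$ with $m_1<\bar m<\infty$. The variable $u=1/\Phi(t)$ maps the exterior of $E$ onto the unit disk $\mathbf D$, and it maps the interval onto

$$S=[u_-,u_+]\subset(0,1),\qquad u_+=1/w_1 .$$

Let $\omega$ be the harmonic measure of $S$. This function is continuous on $\overline{\mathbf D}$, harmonic in $\mathbf D\setminus S$, equal to $1$ on $S$, and equal to $0$ on the unit circle. We set

$$\omega_*=\omega(-u_+)\in(0,1).$$

For the upper bound we solve (1) at suitable nodes and interpolate in the mass. The nodes are hyperbolic Fekete points, a classical device in rational interpolation (cf. [15]). We include the properties that we need.

LEMMA 4.2. *For $0<\delta<1$ there are distinct points $u_1,\dots,u_\ell\in S$, with $\ell=O(\log(1/\delta))$ as $\delta\to0$, such that*

$$B(u)=\prod_{i=1}^\ell\frac{u-u_i}{1-u_iu}$$

*and the products $B_i$ obtained by omitting the $i$th factor have the following properties.*

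(i) *On $S$ we have $|B|\le\delta$ and $|B_i|\le|B_i(u_i)|$.*

(ii) *For every $\eta>0$ and every compact $K\subset\mathbf D\setminus S$, we have $|B(u)|\ge\delta^{\omega(u)+\eta}$ on $K$ once $\delta$ is small enough.*

*Proof.* Maximize

$$W=\delta^{-\ell}\prod_{i<j}\frac{|u_i-u_j|}{1-u_iu_j}$$

over all $\ell\ge0$ and all points in $S$. Each quotient is at most $u_+<1$, so the maximum exists. It is at least $1/\delta$, so $\ell\ge1$ and the points are distinct.

Adding a point $u$ multiplies $W$ by $|B(u)|/\delta$, and moving $u_i$ to $u$ multiplies it by $|B_i(u)/B_i(u_i)|$. This proves (i). Removing $u_i$ multiplies $W$ by $\delta/|B_i(u_i)|$. Hence

$$\delta\le|B_i(u_i)|\le u_+^{\ell-1},$$

which bounds $\ell$.

For (ii), use the partial fraction expansion

$$\frac1{B(u)}=\prod_i(-u_i)+\sum_i\frac{1-u_i^2}{B_i(u_i)\,(u-u_i)} .$$

It gives $|1/B(u)|\le1+\ell/(\delta\operatorname{dist}(u,S))$. Choose $\sigma\in(0,1)$ so small that $\omega<1-\sigma$ on $K$ and $(1+\sigma)/(1-\sigma)\le1+\eta$. The level set $\omega=1-\sigma$ has positive distance from $S$. For small $\delta$ we therefore have $|1/B|\le\delta^{-1-\sigma}$ there, while $|B|=1$ on the unit circle. The maximum principle on the set $\omega<1-\sigma$ yields

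$$\log|1/B|\le(1+\eta)\,\omega\,\log(1/\delta)\le(\omega+\eta)\log(1/\delta).\qquad\square$$

THEOREM 4.3. *Let $E$ be compact, convex, symmetric about both axes, and not a single point, and let $m_E<m_1<\bar m<\infty$. Then*

$$\lim_{\varepsilon\to0}\frac{g\,N(T,\varepsilon)}{\log(1/\varepsilon)}=\begin{cases}1&\text{if }T=\{m_1\},\\ 1+\omega_*&\text{if }T=[m_1,\bar m],\\ 2&\text{if }T=\{m_1,-m_1\}.\end{cases}$$

*Proof.* *Upper bounds.* The first case follows from Theorem 3.3(i). In the third case, the residuals $\Phi_d(D)b/\Phi_d(\pm m_1)$ cost at most $2d$ block multiplications. By (11), their relative size is at most $2/(w_1^d-1)$.

For the interval, let $\|b\|=1$ and fix $0<\eta<1/3$. Constants in $O(\cdot)$ depend only on $E$, $T$, and $\eta$. Take $B$ from Lemma 4.2 with $\delta$ small, and let $\mu_i\in T$ be given by $\Phi(\mu_i)=1/u_i$. Put

$$n=\left\lceil(1+\omega_*+\eta)\,\frac{\log(1/\delta)}{g}\right\rceil,\qquad f(w)=w^nB(-1/w).$$

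Then $f(-\Phi(\mu_i))=0$. The Taylor coefficients of $B$ have modulus at most one, so $C_f\le n+1+1/(w_1-1)$. By Lemma 4.2(ii),

$$|f(w_1)|=w_1^n\,|B(-u_+)|\ge1/\delta .$$

The function $\xi\mapsto\log|f(e^\xi)|$ vanishes at $0$. Its derivative

$$n-\sum_i\frac{1-u_i^2}{1+u_i^2+2u_i\cosh\xi}$$

is increasing for $\xi\ge0$, so the function is convex there. Consequently $|f(w)|\ge1/\delta$ for all $w\ge w_1$.

Lemma 3.2 now provides, with $n$ block multiplications, vectors $\tilde x_i$ whose residuals for the masses $\mu_i$ are $O(n\delta)$. Since $\|(tI-D)^{-1}\|\le1/\operatorname{dist}(t,E)$, their errors are also $O(n\delta)$.

It remains to interpolate. The exact solution $X(u)=(tI-D)^{-1}b$, where $u=1/\Phi(t)$, is analytic in $\mathbf D$. On compact subsets it is bounded independently of $D$. Choose $\theta\in(u_+,1)$ with $\omega\le\eta$ on $|\zeta|=\theta$. For $u\in S$, the residue theorem gives

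$$X(u)-\sum_iL_i(u)X(u_i)=\frac{B(u)}{2\pi\mathrm i}\oint_{|\zeta|=\theta}\frac{X(\zeta)\,d\zeta}{B(\zeta)(\zeta-u)},\qquad L_i(u)=\frac{B_i(u)}{B_i(u_i)}\,\frac{1-u_i^2}{1-u_iu}.$$

By Lemma 4.2, the right-hand side of the first equation is $O(\delta^{1-2\eta})$, and $|L_i(u)|\le2$. Hence

$$x(m)=\sum_iL_i\big(1/\Phi(m)\big)\,\tilde x_i$$

has error $O(\delta^{1-2\eta}+\ell n\delta)=O(\delta^{1-2\eta})$, uniformly for $m\in T$. The same bound holds for its residual, because $\|D\|\le2\max_{t\in E}|t|$.

With $\delta=\varepsilon^{1/(1-3\eta)}$, the residual is below $\varepsilon$ for small $\varepsilon$. The upper limit is therefore at most $(1+\omega_*+\eta)/(1-3\eta)$. Now let $\eta\to0$.

*Lower bounds.* Take $n$, $\delta$, and $p$ from Lemma 4.1. The upper bounds give $n=O(\log(1/\varepsilon))$, so $\log(1/\delta)\sim\log(1/\varepsilon)$.

The function $G=p/(\delta\,\Phi^{n+2})$ is analytic in the exterior of $E$, including infinity. It satisfies $|G|\le1$ there and $|G|\le\delta$ on $-T$. It follows that $|G(m_1)|\le\delta^\nu$, where:

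- $\nu=0$ in the first case;
- $\nu=\omega_*$ in the second case, by the two-constants theorem [14] and the symmetry $t\mapsto-t$;
- $\nu=1$ in the third case, since $m_1\in-T$.

As $|G(m_1)|=1/(\delta w_1^{n+2})$, we obtain

$$(n+2)\,g\ge(1+\nu)\log(1/\delta).\qquad\square$$

Thus the doubling is unavoidable when two masses of opposite sign and equal modulus occur. For positive masses, the extra cost has a bound that depends neither on $E$ nor on the interval.

COROLLARY 4.4. *Under the assumptions of Theorem* 4.3,

$$\lim_{\varepsilon\to0}\frac{N([m_1,\bar m],\varepsilon)-N(\{m_1\},\varepsilon)}{\log(1/\varepsilon)}=\frac{\omega_*}{g}<\frac1\pi .$$

*For every $E$, the quotient $\omega_*/g$ tends to $1/\pi$ as $m_1\to m_E$ and $\bar m\to\infty$.*

*Proof.* The limit follows from Theorem 4.3. The harmonic measure at $0$ of the slit $[r,1)$ in $\mathbf D$ is $\frac2\pi\arcsin\frac{1-r}{1+r}$; see [14]. Put $\tau=\tanh(g/2)$. The automorphism $u\mapsto(u+u_+)/(1+u_+u)$ then shows that the slits $[0,1)$ and $[u_+,1)$, seen from $-u_+$, have harmonic measures $\frac2\pi\arcsin\tau$ and $\frac2\pi\arcsin\tau^2$, respectively.

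Comparison with $\log|u|/\log u_-$ bounds the harmonic measure of $[0,u_-]$ at $-u_+$ by $g/\log\Phi(\bar m)$. Since $[0,1)=[0,u_-]\cup S\cup[u_+,1)$, monotonicity and subadditivity give

$$\frac2\pi\left(\arcsin\tau-\arcsin\tau^2\right)-\frac{g}{\log\Phi(\bar m)}\le\omega_*\le\frac2\pi\arcsin\tau .$$

The derivative of $\arcsin\tanh(g/2)$ is $1/(2\cosh(g/2))$. Hence the right-hand side is less than $g/\pi$, and it is asymptotic to $g/\pi$ as $g\to0$. Dividing by $g$ proves both assertions. □

Asymptotically, a whole interval of masses thus costs fewer than $0.74$ additional block multiplications per decimal digit of accuracy.

## 5. Application in QCD.

For Wilson fermions, $D$ is a sum of four terms, each twice a unitary matrix, so $\|D\|\le8$. The experiments in [7] use the five masses $1/\kappa$ with $\kappa=0.151,\dots,0.155$, and a point source, for which no doubling occurs.

For these masses and an arbitrary source, each factor in (8) is at most $(m_1+8)/(2m_1)=1.12$. Hence $\gamma<1.77$ for every gauge field. Algorithm 2.1 spends five block multiplications on its start-up instead of one, and then makes one run with $\|c\|<3.6\,\|b\|$. The corresponding bound for a single mass is $2.24\,\|b\|$. At the tolerance $10^{-8}$, the number of cycles required by Theorem 3.1 thus exceeds that for a single mass by less than 2.5 percent, up to rounding to an integer. This comparison concerns worst-case bounds and assumes that $m_1^2I-M$ is positive real. The reduction in Lemma 2.2 needs no such assumption.

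For staggered fermions, $D$ is skew-Hermitian and the masses are small. Then $\gamma$ is large, and Theorem 3.3 should be used instead. With $R\ge\|D\|$ and $E=[-\mathrm iR,\mathrm iR]$ we have $g=\operatorname{arsinh}(m_1/R)$. For $m_1/R=10^{-3}$ and $\varepsilon=10^{-8}$, the theorem guarantees five masses with 20,218 block multiplications, and all masses $m\ge m_1$ with 20,990. The usual Chebyshev bound for two reduced solves, $2\log(2/\varepsilon)/g$, is about 38,000.

For polynomials of such high degree one would avoid the monomial basis in (3). On this segment, $\Phi_j=w^j+(-1/w)^j$ for $j\ge1$, where $w=\Phi(t)$. The same vector $y(m)$ is therefore produced by Clenshaw's recurrence [3],

$$\tilde h^j=\frac2R\,D\tilde h^{j+1}+\tilde h^{j+2}+a_jP_jb\quad(j=n,\dots,1),\qquad y(m)=\frac4R\sum_{j=1}^n\Phi_{j-1}(m)\,\tilde h^j,$$

with $\tilde h^{n+1}=\tilde h^{n+2}=0$. It stores two pure vectors and one solution vector per mass.

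We have not analyzed rounding errors, and we report no numerical experiments. The lower bounds of section 4 refer to the whole class $F(D)\subseteq E$. They do not exclude faster methods that use $D^H$ or further structure of a particular lattice operator.
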